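# Matrix-Free Two-to-Infinity Norm Estimation Is Doubly Logarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The TwINEst algorithm of Tsyganov, Frolov, Samsonov and Rakhuba computes the two-to-infinity norm of a matrix $A$ with $d$ rows from $O(\kappa^2\log d)$ matrix-vector products. Here $\kappa$ is the largest off-diagonal row norm of $AA^\top$ divided by the gap between the two largest squared row norms. We show that this bound is optimal for methods that select a row after one batch of products, and that adaptive queries reduce it to $O(\kappa^2+(\log\log d)^3)$. We also prove that every algorithm needs $\Omega(\kappa^2+\log\log d)$ products. For detecting a single row above a given threshold, we match this lower bound and, for constant $\kappa$, find the exact tradeoff between products and rounds.

## 1 Introduction

A matrix-free algorithm sees $A\in\mathbb R^{d\times n}$ only through its products with vectors. Tsyganov et al. (2025) studied the computation of
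$$\|A\|_{2\to\infty}=\max_{i\in[d]}\|A_i\|_2$$
in this setting, with applications to Jacobian regularization. Their algorithm, TwINEst, applies Hutchinson's diagonal estimator to $B=AA^\top$ and then evaluates the most promising row exactly.

Let $\bar B$ be $B$ with its diagonal set to zero, and suppose that $\|\bar B\|_{2\to\infty}\le\sigma$. For an accuracy $\varepsilon$, put $\kappa=\sigma/\varepsilon$. Tsyganov et al. prove that
$$m>8\kappa^2\log(2d/\delta)\tag{1}$$
probes determine $\|A\|_{2\to\infty}^2$ to within $\varepsilon$ with probability $1-\delta$. The answer is exact when $\varepsilon$ is at most the gap $\Delta$ between the two largest distinct squared row norms. They leave lower bounds open.

The factor $\log d$ in (1) comes from a union bound over the rows, although only one row is wanted. We show that the true dependence on $d$ is additive and polynomial in $\log\log d$. Our contributions, stated for constant $\delta$, are the following.

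- We give an algorithm with the guarantee of TwINEst that uses $O(\kappa^2+(\log\log d)^3)$ products.
- We prove that every randomized adaptive algorithm needs $\Omega(\kappa^2+\log\log d)$ products, and that (1) is optimal for selecting a row in one round.
- For detecting a single row above a given threshold, we obtain the tight bound $\Theta(\kappa^2+\log\log d)$. With constant $\kappa$ and $r\le\log\log d$ rounds, the tight bound is $\Theta(r(\log d)^{1/r})$.

Section 2 reviews earlier work. Section 3 treats a single long row, and Section 4 treats general matrices. Section 5 states the lower bounds. The proofs are in the appendices.

**Notations.** Logarithms are natural, $d\ge16$, $\kappa\ge1$ and $T=\log\log d$. The letters $c,C$ denote positive absolute constants. We write $b_i=B_{ii}=\|A_i\|_2^2$ and
$$M=\max_i b_i,\qquad N(L)=|\{i:b_i>L\}|,\qquad v_i(S)=\sum_{j\in S\setminus\{i\}}B_{ij}^2 .$$

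The *two-sided oracle* returns $Ax$ or $A^\top x$. The *Gram oracle* returns $Bx$, and can be implemented with two calls to the two-sided oracle. Our algorithms, like TwINEst, need only the Gram oracle. To *read* row $j$ is to compute $b_j=e_j^\top Be_j$. A *round* is a batch of queries chosen together. Arithmetic is exact, and all bounds on products and rounds are worst-case.

We consider two problems for matrices with $\|\bar B\|_{2\to\infty}\le\sigma$, where $\sigma$ and $\varepsilon$ are given.

- *Estimation:* output $M$ with error less than $\varepsilon$.
- *Testing:* given also $L$, distinguish the case $M\le L$ from the case where $N(L)=1$ and $M\ge L+\varepsilon$.

## 2 Related Work

Hutchinson's diagonal estimator was introduced by Bekas, Kokiopoulou and Saad (2007), and analyzed by Baston and Nakatsukasa (2022) and Dharangutte and Musco (2023). Row norms can also be estimated by a Johnson–Lindenstrauss sketch, with $O((M/\varepsilon)^2\log d)$ products (Sun et al. 2019; Epperly 2025). Low-rank deflation helps when the spectrum decays (Sobczyk and Luisier 2022). It underlies the $O(\|A\|_F^2/\Delta)$ bound for TwINEst++ (Tsyganov et al. 2025), which is of order at least $d$ on well-conditioned square matrices.

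For estimating *all* diagonal entries, Liaw et al. (2026) prove an adaptive $\Omega(d)$ bound at an accuracy corresponding to $\kappa^2\log d\asymp d$. So the logarithm cannot in general be removed from that problem.

Median elimination removes a similar logarithm from best-arm identification (Even-Dar, Mannor and Mansour 2006), and distilled sensing uses elimination for sparse detection (Haupt, Castro and Nowak 2011). These methods save effort by no longer sampling discarded candidates. A product samples all rows at once, so our saving has a different source: discarded rows stop adding noise to the others.

The closest results are in adaptive sparse recovery. Indyk, Price and Woodruff (2011) locate a heavy coordinate with $O(\log\log d)$ scalar measurements by repeatedly boosting the signal-to-noise ratio. Price and Woodruff (2013) prove the matching bounds $\Omega(\log\log d)$ and $\Omega(r(\log d)^{1/r})$. We borrow the boosting schedule and the idea of a potential that grows by a bounded factor per query. Their lower bound rests on the capacity of a scalar channel. It does not apply directly here, because a product returns $d$ real numbers.

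Our proofs also use binary countdown for channel access (Mok and Ward 1979), sampling for selection (Floyd and Rivest 1975), Gaussian conditioning under adaptive products (Simchowitz, El Alaoui and Recht 2018), and dyadic channel simulation (Li and El Gamal 2016). The $\kappa^2$ term of our lower bound follows by a standard averaging argument, as in Arias-Castro, Candès and Davenport (2013).

## 3 Finding a Single Long Row

The logarithm in (1) is needed by TwINEst even on very simple matrices.

**Example 1 (Short Rows Can Imitate a Long Row).** Let $d$ be odd. Let $B$ be block diagonal, with $(d-1)/2$ blocks $\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and one block $(5/2)$. Then $\sigma=1$ and $\Delta=1/2$, but TwINEst with $m$ probes succeeds with probability at most $(1-2^{-m})^{(d-1)/2}$.

*Explanation.* The two coordinates of a block agree in all $m$ Rademacher probes with probability $2^{-m}$, independently across blocks. Both diagonal estimates then equal $3$, whereas the estimate for the longest row is $5/2$. ∎

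### 3.1 The Angle Filter

With Gaussian probes, such an imitation is never exact. If a long row receives little noise, its responses are almost parallel to its own probe entries. A short row is unlikely to achieve the same angle, however much noise it receives.

**Definition 1.** Let $S\subseteq[d]$, $L\in\mathbb R$, $s>0$ and $0<p\le1/2$. The procedure $\mathrm{Filter}(S,L,s,p)$ sets
$$k=1+\Big\lceil\frac{64\log(1/p)}{\log(1+s)}\Big\rceil,\qquad \tau^2=\frac{s}{16\sqrt{1+s}} .$$
It draws $X\in\mathbb R^{d\times k}$ with independent standard Gaussian entries in the rows indexed by $S$ and zeros elsewhere, and computes $BX$. For each $i\in S$ it writes
$$(BX)_i-LX_i=\alpha_i\frac{X_i}{\|X_i\|_2}+W_i,\qquad W_i\perp X_i .$$
It keeps $i$ if $\alpha_i>\tau\|W_i\|_2$, and returns the set of kept rows.

**Lemma 1.** *Let $i\in S$.*

*(a) If $b_i\le L$, then $i$ is kept with probability at most $p$.*

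*(b) If $b_i>L$ and $(b_i-L)^2\ge s\,v_i(S)$, then $i$ is kept with probability at least $1-p$.*

*(c) If $p=Q^{-a}$ with $Q\ge2$ and $a\ge1$, the filter uses $O(a(1+Q/s))$ products, in one round.*

### 3.2 Our method

Suppose that only one row exceeds $L$. A filter multiplies the expected noise variance on that row by at most $p$. The next filter can then be much stricter at no greater cost.

> **Algorithm 1:** $\mathrm{Sieve}(S,L,\eta,r)$
>
> 1. Set $\lambda=(\log d)^{1/r}$, $Q_0=100$ and $Q_t=Q_{t-1}^{\lambda}$.
> 2. For $t=1,\dots,r$, set $S\leftarrow\mathrm{Filter}\big(S,\,L,\,(Q_{t-1}/(\eta Q_0))^2,\,Q_t^{-3}\big)$.
> 3. Return $S$.

**Theorem 2 (Sieve Oracle Complexity).** *Let $\eta>0$ and $1\le r\le T$. Algorithm 1 uses $O\big((\eta^2+r)(\log d)^{1/r}\big)$ Gram products in $r$ rounds. Suppose that $\{i\in S:b_i>L\}$ is empty, or consists of one row $*$ with $v_*(S)\le\eta^2(b_*-L)^2$. Then the algorithm returns this set with probability at least $0.99$.*

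**Discussion.** Taking $S=[d]$ and $\eta=\kappa$ solves Testing. For $r=1$ the cost is $O(\kappa^2\log d)$, as in (1). For $r=\lfloor T\rfloor$ it is $O(\kappa^2+\log\log d)$.

## 4 Improved Algorithm

In Estimation no threshold is given, and many rows may tie for the maximum. Rows above a trial threshold pass the filter and continue to disturb one another, so the noise need not decrease.

We deal with this by giving each row an $\ell$-bit label and running a binary countdown through the matrix. Because $B$ is symmetric, a row that strongly disturbs the row with the largest label also receives a strong signal from it, and can be removed. Labels are compared lexicographically.

> **Algorithm 2:** $\mathrm{Elect}(S,L,g,v,R)$
>
> Set $Q=R$ and repeat the following pass.
>
> 1. Set $S\leftarrow\mathrm{Filter}(S,L,g^2/v,Q^{-8\ell-3})$.
> 2. For $a=1,\dots,\ell$: let $S^1$ be the current members of $S$ whose $a$-th bit is $1$. Draw a standard Gaussian vector $x$ supported on $S^1$. Delete every $i\in S\setminus S^1$ with $(Bx)_i^2>h_a:=vQ^{-8(\ell+1-a)}$.
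> 3. If $Q\ge d$, return a member of $S$ with the largest label (any index if $S$ is empty). Otherwise set $v\leftarrow v/Q^2$ and then $Q\leftarrow Q^2$.

**Lemma 3.** *Let $g,v>0$, $R\ge16$ and $1\le\ell\le R^4$. Algorithm 2 uses $O(\ell(T+Rv/g^2))$ products. Suppose that $\mathcal G=\{i\in S:b_i>L\}$ has at most $R$ members, and that $*\in\mathcal G$ has a strictly larger label than the other members of $\mathcal G$. If $b_*\ge L+g$ and $v_*(S)\le v$, the algorithm returns $*$ with probability at least $1-10/R$.*

The full algorithm runs elections on random subsets to raise the threshold until few rows lie above it. It then separates those rows by hashing. For sufficiently large constants $C_1,C_2$, put
$$\ell=\lceil C_1(T+\log\kappa)\rceil,\quad q_0=C_2\,\ell^{1/10},\quad q_{u+1}=q_u^{21/20},\quad\gamma_u=\frac1{100(u+1)^2}.$$
Let $U$ be the least $u\ge0$ with $q_u^{20}\ge d$, and let $W=2\sigma\sqrt{2\log(200d)}$.

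> **Algorithm 3:** Adaptive two-to-infinity norm estimation
>
> 1. Draw one Rademacher vector $x$, read a row $j$ maximizing $x_j(Bx)_j$, and set $L=b_j$.
> 2. For $u=U-1,\dots,0$, with $q=q_u$, $\gamma=\gamma_u$, $g=\gamma\varepsilon$ and $v=\sigma^2q^{-16}$:
>    - Form $S$ by including each index independently with probability $q^{-19}$.
>    - For $i\in S$, let $\hat b_i$ be the average of $x_i(Bx)_i$ over $\lceil qv/g^2\rceil$ independent Rademacher vectors $x$ supported on $S$.
>    - Draw independent integers $\xi_i\ge0$ with $\mathbb P(\xi_i\ge t)=(1-\gamma)^t$. Label $i$ by the pair $\big(\lfloor(\hat b_i-L)/g\rfloor,\ \xi_i\big)$. Clip the first entry to $[0,\lceil W/g\rceil+1]$ and the second to $[0,\lceil\gamma^{-1}\log(d/\gamma)\rceil]$, and write both in fixed-width binary.
>    - Read row $j=\mathrm{Elect}(S,L,g,v,q^3)$ and set $L\leftarrow\max(L,b_j)+4g$.
> 3. Assign the rows independently and uniformly to $K=\lceil100q_0^{20}\rceil$ buckets. For each bucket $S$, run $\mathrm{Sieve}(S,L,20\kappa/\sqrt K,\lfloor T\rfloor)$ and read one survivor, if there is any.
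> 4. Return the longest row read.

**Theorem 4 (Adaptive Oracle Complexity).** *Let $\|\bar B\|_{2\to\infty}\le\sigma$ and $0<\delta\le1/2$. With probability at least $1-\delta$, the best of $\lceil\log_2(1/\delta)\rceil$ independent runs of Algorithm 3 is a row $j$ with $b_j>M-\varepsilon$. The number of products is*
$$O\big((\kappa^2+(\log\log d)^3)\log(1/\delta)\big).$$
*In particular, if $\varepsilon\le\Delta$, then $\|A_j\|_2=\|A\|_{2\to\infty}$ with that probability.*

**Discussion.** The hypothesis on $A$ is the same as in (1), and ties are allowed. Algorithm 3 takes $\sigma$ and $\varepsilon$ separately, whereas TwINEst needs only their ratio to set its budget. Its constants are large, and we make no claim about its practical performance.

## 5 Lower Bounds

We work in the range $d\ge C\kappa^2\log(d/\delta)$. Up to the constant, this is the range in which (1) is cheaper than reading every row.

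**Theorem 5 (Oracle Complexity Lower Bounds).** *There are constants $c,C>0$ such that the following holds for either oracle. Let $\kappa\ge10$, $0<\delta\le1/10$ and $d\ge C\kappa^2\log(d/\delta)$. Consider the $d\times d$ matrices with $\|\bar B\|_{2\to\infty}\le\sigma$, a unique longest row, and $\Delta\ge2\varepsilon$. Suppose that an algorithm solves Estimation or Testing on these matrices with error probability at most $\delta$, using at most $m$ products in at most $r$ rounds. Then*

*(a) $m\ge c\kappa^2\log(1/\delta)$;*

*(b) $m\ge c\log\log d$, and $m\ge c\,r(\log d)^{1/r}$ if $r\le\log\log d$.*

*In addition,*

*(c) a one-round algorithm that identifies the longest row of these matrices with error probability at most $\delta$ needs $c\kappa^2\log(d/\delta)$ products.*

Thus Theorem 4 is optimal in all parameters when $\kappa\ge(\log\log d)^{3/2}$. For constant $\delta$, Theorem 2 is optimal for Testing at every $\kappa$ in this range when rounds are unrestricted. For constant $\kappa$ and $\delta$, it is optimal for every number $r\le\log\log d$ of Gram rounds.

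**Corollary 6.** *Consider the $d\times d$ matrices with all singular values in $[1,2]$, a unique longest row, and $\Delta\ge1/200$. Computing $\|A\|_{2\to\infty}$ on this class with probability $9/10$ takes $\Theta(\log\log d)$ products.*

**Discussion.** The main work is in part (b). We hide the blocks of Example 1 by taking a random permutation with short cycles, and we add a dense Gaussian matrix. A long row corresponds to a fixed point of the permutation.

The Gaussian part limits the precision of a query, so a query can be simulated by colouring the rows. A monochromatic cycle then behaves like a set of fixed points. We show that some such cycle accompanies the true fixed point for $\Omega(\log\log d)$ queries. We use cycles of both lengths $2$ and $3$, so that parity does not reveal whether a fixed point exists.

## 6 Conclusion

The bound of Tsyganov et al. is optimal for one round of probes, and its $\kappa^2\log(1/\delta)$ term is optimal for any number of rounds. For constant $\delta$, its factor $\log d$ can be replaced by an additive $(\log\log d)^{O(1)}$, but not by anything of smaller order than $\log\log d$. The exponent of $\log\log d$ is exactly $1$ for Testing and for the class in Corollary 6. For general Estimation with bounded $\kappa$ we have shown only that it lies between $1$ and $3$. All results transfer to the one-to-two norm by transposition.

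## References

- Arias-Castro, E.; Candès, E.; Davenport, M. 2013. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory* 59.
- Baston, R.; Nakatsukasa, Y. 2022. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684.
- Bekas, C.; Kokiopoulou, E.; Saad, Y. 2007. An estimator for the diagonal of a matrix. *Appl. Numer. Math.* 57.
- Dharangutte, P.; Musco, C. 2023. A tight analysis of Hutchinson's diagonal estimator. *SOSA*. arXiv:2208.03268.
- Epperly, E. 2025. Make the most of what you have: Resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929.
- Even-Dar, E.; Mannor, S.; Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Floyd, R.; Rivest, R. 1975. Expected time bounds for selection. *Commun. ACM* 18.
- Haupt, J.; Castro, R.; Nowak, R. 2011. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory* 57.
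- Indyk, P.; Price, E.; Woodruff, D. 2011. On the power of adaptivity in sparse recovery. *FOCS*.
- Li, C. T.; El Gamal, A. 2016. A universal coding scheme for remote generation of continuous random variables. arXiv:1603.05238.
- Liaw, C.; Mehta, A.; Velegkas, G.; Zhou, F. 2026. Sketching language models for context attribution. arXiv:2611.17313.
- Mok, A.; Ward, S. 1979. Distributed broadcast channel access. *Computer Networks* 3.
- Price, E.; Woodruff, D. 2013. Lower bounds for adaptive sparse recovery. *SODA*. arXiv:1205.3518.
- Simchowitz, M.; El Alaoui, A.; Recht, B. 2018. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*. arXiv:1804.01221.
- Sobczyk, A.; Luisier, M. 2022. Approximate Euclidean lengths and distances beyond Johnson–Lindenstrauss. *NeurIPS*.
- Sun, X.; Woodruff, D.; Yang, G.; Zhang, J. 2019. Querying a matrix through matrix-vector products. arXiv:1906.05736.
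- Tsyganov, A.; Frolov, E.; Samsonov, S.; Rakhuba, M. 2025. Matrix-free two-to-infinity and one-to-two norms estimation. arXiv:2508.04444.

## A Technical Lemmas

These four lemmas are used in the proof of Theorem 5. Let $G$ be a symmetric $D\times D$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/D$ on the diagonal and $1/D$ above it. The first lemma is the conditioning argument of Simchowitz, El Alaoui and Recht (2018).

**Lemma 7.** *Let $H$ be an unknown symmetric matrix and let $\nu>0$. The noisy oracle maps a unit vector $u$ to $Hu+\nu z/\sqrt D$, with a fresh $z\sim\mathcal N(0,I_D)$. An algorithm that queries $H+\nu G$ can be simulated, exactly in distribution, with no more calls and no more rounds of the noisy oracle.*

*Proof.* We may assume that the queries $u_1,u_2,\dots$ are orthonormal, since Gram–Schmidt uses only the queries. Let $\Pi$ project onto the orthogonal complement of $u_1,\dots,u_{t-1}$. By symmetry, $(I-\Pi)(H+\nu G)u_t$ is determined by the earlier answers.

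For a fixed unit vector $u$, orthogonal invariance shows that $Gu\sim\mathcal N(0,(I+uu^\top)/D)$, independently of the compression of $G$ to $u^\perp$. By induction, conditionally on the earlier answers, $\Pi G\Pi$ has the law of $\Pi G'\Pi$ for an independent copy $G'$. Hence
$$\Pi(H+\nu G)u_t\sim\mathcal N\big(\Pi Hu_t,\ \nu^2(\Pi+u_tu_t^\top)/D\big).$$
This is the law of $\Pi y+\nu\zeta u_t/\sqrt D$, where $y$ is the noisy answer to $u_t$ and $\zeta\sim\mathcal N(0,1)$ is independent. ∎

The next lemma is a variant of the dyadic construction of Li and El Gamal (2016).

**Lemma 8.** *There are a countable set $\mathcal I$, probability measures $(\mu_I)_{I\in\mathcal I}$ on $\mathbb R$, positive weights with $\sum_I\omega(I)\le1$, and distributions $(\theta_x)_{x\in\mathbb R}$ on $\mathcal I$ such that*
$$\sum_I\theta_x(I)\mu_I=\mathcal N(x,1),\qquad \sum_I\theta_x(I)\log\frac1{\omega(I)}\le C+\log(1+x^2).$$

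*Proof.* Let $\mathcal I$ consist of the half-open dyadic intervals of length at most $1$. Put $f_I(y)=\inf_{x\in I}\varphi(y-x)$, where $\varphi$ is the standard Gaussian density. This is the minimum of the two Gaussian densities centered at the endpoints of $I$, so $\int f_I\ge1-|I|$.

Set $g_I=f_I$ if $|I|=1$. Otherwise set $g_I=f_I-f_{I'}\ge0$, where $I'$ is the dyadic parent of $I$. Let $\mu_I$ have density proportional to $g_I$, and let $\theta_x(I)=\mathbf 1\{x\in I\}\int g_I$. The sum of $g_I$ over the intervals containing $x$ telescopes to $\varphi(\cdot-x)$, which proves the first identity.

The interval of length $2^{-j}$ containing $x$ has $\theta_x$-probability at most $2^{1-j}$. For an interval $I\subseteq[z,z+1)$ of length $2^{-j}$, with $z\in\mathbb Z$, put $\omega(I)=\frac15 4^{-j}(1+|z|)^{-2}$. These weights sum to $\frac25(\pi^2/3-1)<1$. The second sum in the lemma is at most
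$$\log5+\log4\sum_j j2^{1-j}+2\log(2+|x|)\le C+\log(1+x^2).\qquad∎$$

Let $a_k$ count the permutations of $k$ points whose cycles all have length $2$ or $3$. Thus $a_0=1$, $a_1=0$, and $a_k>0$ for $k\ge2$. For $k\ge2$ put $\rho(k)=ka_{k-1}/a_k$.

**Lemma 9.** *There is an integer $D$ with $((d-1)/2)^{1/3}\le D\le d-1$ such that $\rho(k)\le\rho(D)$ for all $2\le k\le D$.*

*Proof.* Let $D$ maximize $\rho$ on $\{2,\dots,d-1\}$. For $k\ge4$, the recurrence $a_k=(k-1)a_{k-2}+(k-1)(k-2)a_{k-3}$ gives
$$k=\rho(k)\rho(k-1)+\rho(k)\rho(k-1)\rho(k-2).$$
Since $\rho(D)\ge\rho(3)>1$, taking $k=d-1$ yields $d-1\le2\rho(D)^3$.

It remains to show that $\rho(k)\le k$, or equivalently $a_{k-1}\le a_k$, for $k\ge3$. Given a permutation of $[k-1]$ counted by $a_{k-1}$, consider the cycle through $1$. Replace $(1\,i)$ by $(1\,i\,k)$, or replace $(1\,i\,j)$ by $(1\,i)(j\,k)$. This map is injective. ∎

**Lemma 10.** *Let $\pi$ be uniform among the permutations of $k$ points that fix a given point and otherwise have cycles of length $2$ or $3$. Let $J$ be a set of $fk$ points that contains the fixed point. Let $k'$ be the number of points whose cycles lie inside $J$. Then*
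$$\mathbb E\log(k/k')\le\log192+3\log(1/f).$$

*Proof.* If $fk<6$, then $k/k'\le k<6/f$. So assume that $fk\ge6$. By symmetry we may fix $\pi$ and choose the other $fk-1$ points of $J$ uniformly at random.

There are at least $(k-1)/3\ge k/4$ nontrivial cycles, and each lies inside $J$ with probability at least $((fk-3)/k)^3\ge f^3/8$. The number $Z$ of such cycles inside $J$ therefore has mean $\mu\ge kf^3/32$. Sampling is without replacement, so these events are pairwise negatively correlated, and $\operatorname{Var}Z\le\mu$. Chebyshev's inequality gives
$$\mathbb E\frac1{k'}\le\mathbb E\frac1{1+Z}\le\mathbb P(Z<\mu/2)+\frac2\mu\le\frac6\mu .$$
Thus $\mathbb E[k/k']\le192f^{-3}$, and Jensen's inequality completes the proof. ∎

## B Proofs of the Main Results

### B.1 Proof of Lemma 1

Write $v=v_i(S)$. Then
$$(BX)_i-LX_i=(b_i-L)X_i+\sqrt v\,Z,$$
where $Z\sim\mathcal N(0,I_k)$ is independent of $X_i$. If $v=0$, the row is kept exactly when $b_i>L$. Otherwise put $\mu=(b_i-L)/\sqrt v$ and decompose $Z$ along $X_i$. The row is kept exactly when
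$$\mu\sqrt V+z>\tau\sqrt Y,$$
where $V\sim\chi^2_k$, $z\sim\mathcal N(0,1)$ and $Y\sim\chi^2_{k-1}$ are independent.

(a) Here $\mu\le0$. Since $(1+\tau^2)^{16}\ge1+16\tau^2\ge\sqrt{1+s}$, the probability is at most
$$\mathbb E e^{-\tau^2Y/2}=(1+\tau^2)^{-(k-1)/2}\le(1+s)^{-(k-1)/64}\le p .$$

(b) Here $\mu\ge\sqrt s$. If the row is dropped, then $-z\ge\sqrt{sV}/2$ or $Y\ge4\sqrt{1+s}\,V$. These two events have probabilities at most
$$\mathbb Ee^{-sV/8}=(1+s/4)^{-k/2}\le(1+s)^{-k/8}\le p^8$$
and
$$\mathbb Ee^{Y/4-\sqrt{1+s}\,V}\le\Big(\frac{2}{1+2\sqrt{1+s}}\Big)^{k/2}\le(1+s)^{-k/4}\le p^{16}.$$
Their sum is at most $p$.

(c) By monotonicity and concavity, $\log(1+s)\ge\min(1,s/Q)\log Q$. ∎

### B.2 Proof of Theorem 2

Since $r\le T$, we have $\lambda\ge e$ and $\sum_{t\ge1}1/Q_t<10^{-3}$. Also $Q_r=100^{\log d}\ge d$. By Lemma 1(a), the last round removes every row with $b_i\le L$, except with probability $dQ_r^{-3}\le1/Q_r$.

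Suppose that $*$ exists. We claim that after round $t$,
$$*\in S\qquad\text{and}\qquad v_*(S)\le\eta^2(b_*-L)^2(Q_0/Q_t)^2 .$$
This holds for $t=0$. Suppose that it holds after round $t-1$. By Lemma 1(b), round $t$ keeps $*$ except with probability $Q_t^{-3}$. By Lemma 1(a), the new value of $v_*(S)$ has expectation at most $Q_t^{-3}\eta^2(b_*-L)^2$. Markov's inequality gives the claimed bound except with probability $1/Q_t$. The total failure probability is at most $3\sum_{t\ge1}1/Q_t<0.01$.

By Lemma 1(c) with $Q=Q_{t-1}$ and $a=3\lambda$, round $t$ costs $O(\lambda(1+\eta^2/Q_{t-1}))$ products. The sum over $t$ is $O(\lambda(r+\eta^2))$. ∎

### B.3 Proof of Lemma 3

Consider a pass that starts with $*\in S$ and $v_*(S)\le v$, where $v$ and $Q$ have their current values. We show that it ends with $*\in S$ and $v_*(S)\le v/Q^2$, except with probability $4/Q$.

After bit $a$ has been processed, let $F_a$ consist of the survivors that lie outside $\mathcal G$ or whose labels differ from that of $*$ in the first $a$ bits. Put $w_a=vQ^{-8(\ell-a)-2}$, so that $h_a=Q^2w_{a-1}$. We maintain the invariant
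$$*\in S\qquad\text{and}\qquad v_*(F_a)\le w_a .$$
By Lemma 1 and Markov's inequality, the filter establishes it for $a=0$, except with probability $2/Q$. Suppose that it holds for $a-1$.

*Case 1: bit $a$ of $*$ is $0$.* Since $*$ has the largest label in $\mathcal G$, we have $S^1\subseteq F_{a-1}$ and $F_a\subseteq F_{a-1}$. Thus $(Bx)_*$ is a centered Gaussian of variance at most $w_{a-1}$. With $z\sim\mathcal N(0,1)$, the row $*$ is deleted with probability at most $\mathbb P(|z|>Q)\le15Q^{-6}\le Q^{-5}$.

*Case 2: bit $a$ of $*$ is $1$.* Then $*$ is not deleted. Every member of $F_a\setminus F_{a-1}$ is a row $j\in\mathcal G$ whose label first differs from that of $*$ at bit $a$. For such a row, $(Bx)_j$ is a centered Gaussian of variance at least $B_{j*}^2=B_{*j}^2$. If $B_{*j}^2>Q^4h_a$, the row survives with probability at most $\mathbb P(|z|\le Q^{-2})\le Q^{-2}$. If no such row survives, then
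$$v_*(F_a)\le w_{a-1}+|\mathcal G|\,Q^4h_a\le(1+Q^7)w_{a-1}\le w_a .$$

Each row of $\mathcal G$ is considered in Case 2 for at most one bit. The countdown therefore fails with probability at most $\ell Q^{-5}+|\mathcal G|Q^{-2}\le2/Q$. Since $F_\ell=S\setminus\{*\}$ and $w_\ell=v/Q^2$, the claim about one pass follows.

In the last pass $Q\ge d$, so the filter removes all rows outside $\mathcal G$ except with probability $1/Q$. The output is then $*$. Summing over the passes, the failure probability is at most $5\sum1/Q\le10/R$.

There are $O(T)$ passes. In terms of the initial $v$, the pass with parameter $Q$ uses the variance bound $vR^2/Q^2$. By Lemma 1(c), it costs $O\big(\ell(1+vR^2/(g^2Q))\big)$ products. Summing gives the stated bound. ∎

### B.4 Proof of Theorem 4

We show that one run succeeds with probability at least $1/2$ and uses $O(\kappa^2+T^3)$ products. This suffices, because the returned rows are read exactly.

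**Parameters.** Since $q_0\ge e$, we have $U=O(T)$, with a constant independent of $C_1$ and $C_2$. Hence $1/\gamma_u=O(T^2)$ in every iteration, and the labels fit in $\ell$ bits when $C_1$ is large. When $C_2$ is large, $q_u\ge1/\gamma_u$ and $q_u^{10}\ge\ell$ for all $u$. Finally, $\sum_u\gamma_u<0.017$.

**Step 1.** By Hoeffding's inequality and a union bound, $|x_i(Bx)_i-b_i|\le W/2$ for all $i$ with probability at least $0.99$. On this event $M\le L+W$. This inequality persists, since $L$ only increases.

**Step 2.** We claim that if iteration $u$ starts with $N(L)\le q^{21}$, then it ends with $N(L)\le q^{20}$, except with probability $7\gamma$. These claims chain together because $q_u^{21}=q_{u+1}^{20}$ and $q_U^{20}\ge d$.

If $N(L+4g)\le q^{20}$, there is nothing to prove. Otherwise, the $\lceil q^{20}\rceil$ longest rows, with ties broken arbitrarily, all satisfy $b_i>L+4g$. Put $\mathcal G=\{j\in S:b_j>L\}$ and consider the following events.

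1. The set $S$ contains one of these longest rows, say $i$. This fails with probability at most $e^{-q}\le1/q$.
2. $|\mathcal G|\le q^3$. The expectation of $|\mathcal G|$ is at most $q^2$, so this fails with probability at most $1/q$.
3. $\sum_{j\in\mathcal G}v_j(S)\le v$. The expectation of the sum is at most $q^{21}q^{-38}\sigma^2=v/q$, so this fails with probability at most $1/q$.
4. $|\hat b_j-b_j|\le g$ for every $j\in\mathcal G$. One probe gives an unbiased estimate of variance $v_j(S)$. Given event 3, Chebyshev's inequality and a union bound show that this fails with probability at most $1/q$.
5. The largest label in $\mathcal G$ is unique. Given that $\mathcal G$ is nonempty, this fails with probability at most $2\gamma$.

To justify the last bound, note that some $\xi_j$ is clipped with probability at most $\gamma$. Among the rows of $\mathcal G$ with the largest first entry, memorylessness gives
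$$\sum_j\mathbb P\Big(\xi_j>\max_{j'\ne j}\xi_{j'}\Big)\ge(1-\gamma)\sum_j\mathbb P\Big(\xi_j\ge\max_{j'\ne j}\xi_{j'}\Big)\ge1-\gamma .$$

Assume all five events, and let $*$ have the largest label in $\mathcal G$. No first entry in $\mathcal G$ is clipped from above, because $M\le L+W$. The first entry of $i$ is at least $3$, and that of $*$ is at least as large, so neither is clipped from below. Hence $\hat b_*>\hat b_i-g$, and
$$b_*>b_i-3g>L+g .$$
Lemma 3 applies with $R=q^3$, so Elect returns $*$ except with probability $10/q^3\le1/q$. The new threshold is then $b_*+4g>b_i$, and at most $\lceil q^{20}\rceil-1\le q^{20}$ rows exceed it. The failure probabilities add up to at most $5/q+2\gamma\le7\gamma$, as claimed.

**Step 3.** Now $N(L)\le q_0^{20}$. Moreover, $L$ exceeds the largest value read by at most $4\varepsilon\sum_u\gamma_u<\varepsilon/4$. If $M\le L+\varepsilon/2$, a suitable row has already been read.

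Otherwise, fix a longest row $*$ and let $S$ be its bucket. With probability at least $0.99$, no other row of $S$ exceeds $L$. With probability at least $0.99$,
$$v_*(S)\le\frac{100\sigma^2}K\le\frac{400\kappa^2}K(b_*-L)^2 .$$
By Theorem 2, the row $*$ is then read with probability at least $0.99$. The total failure probability is at most $0.01+7\cdot0.017+0.03<1/2$.

**Cost.** In iteration $u$ we have $g\ge\varepsilon/q$, so $v/g^2\le\kappa^2q^{-14}$. By Lemma 3, the iteration costs
$$O(\ell T+\ell\kappa^2q^{-11})=O(\ell T+\kappa^2/q)$$
products. Step 2 therefore costs $O(\ell T^2+\kappa^2)$. Step 3 costs $K\cdot O(\kappa^2/K+T)=O(\kappa^2+\ell^2T)$. The total is $O(\kappa^2+\ell^3)=O(\kappa^2+T^3)$, since $\log^3\kappa=O(\kappa^2)$. ∎

### B.5 Proof of Theorem 5

**The hard matrices.** By scaling, assume that $\varepsilon=1/5$ and $\sigma=\kappa/5$. Let $D\le d-1$ and $0<\nu\le\kappa/40$. Let $H$ be a symmetric $D\times D$ matrix whose off-diagonal row norms are at most $1$. In the *no* case its diagonal is zero. In the *yes* case its diagonal is zero apart from one entry equal to $1$. Form the $d\times d$ matrix
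$$E=(H+\nu G)\oplus(1/2)\oplus0 .$$
For $\beta\ge1$, take $A=\sqrt\beta\,I+E/(2\sqrt\beta)$ for the two-sided oracle, and $A=(\beta I+E)^{1/2}$ for the Gram oracle. In both cases an oracle call can be answered with one product with $H+\nu G$.

Call $G$ *typical* if $|\nu G_{ii}|\le1/20$ for all $i$, its off-diagonal row norms are at most $2$, and $\|E\|_2^2\le\beta/25$. By Gaussian and chi-squared tail bounds, the first two conditions fail with probability at most
$$2De^{-D/(40\nu)^2}+De^{-D/2}.\tag{2}$$
We choose $\beta$ so large that the third fails with probability at most $\delta/8$ for every $H$ used below.

If $G$ is typical, then $A$ is well defined and $\|B-\beta I-E\|_2\le0.01$. It follows that $\|\bar B\|_{2\to\infty}\le1.01+2\nu\le\sigma$, that the longest row is unique, and that $\Delta\ge0.43>2\varepsilon$. In the no case, $M\le\beta+0.51$. In the yes case, $M\ge\beta+0.94$ and every other $b_i$ is at most $\beta+0.51$. So Estimation distinguishes the two cases, as does Testing with $L=\beta+0.6$.

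If $G$ is atypical, we answer by the same formulas and stop the algorithm when its budget is spent. Suppose that (2) is at most $\delta/8$. By Lemma 7, we obtain a test that uses the noisy oracle $m$ times in $r$ rounds. It errs in each case with probability at most $5\delta/4\le1/8$.

**Part (a).** Take $D=d-1$ and $\nu=\kappa/40$. The assumption on $d$ makes (2) at most $\delta/8$. Let $P_0$ and $P_i$ be the laws of the transcript for $H=0$ and $H=e_ie_i^\top$. The chain rule gives
$$\frac1D\sum_{i=1}^D\mathrm{KL}(P_0\|P_i)=\frac1D\sum_{i=1}^D\mathbb E_0\sum_t\frac{D\,\langle u_t,e_i\rangle^2}{2\nu^2}\le\frac m{2\nu^2}.$$
By the Bretagnolle–Huber inequality, the two error probabilities of a test between $P_0$ and $P_i$ sum to at least $\frac12e^{-\mathrm{KL}(P_0\|P_i)}$. Choosing $i$ with the smallest divergence gives
$$m\ge2\nu^2\log(1/(5\delta))\ge c\kappa^2\log(1/\delta).$$

**Part (c).** Use the same matrices, with $i$ uniform in $[D]$. In one round the queries do not depend on the answers. The mutual information between $i$ and the transcript is therefore at most $D^{-1}\sum_i\mathrm{KL}(P_i\|P_0)\le m/(2\nu^2)$. Fano's inequality gives
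$$m/(2\nu^2)\ge\tfrac78\log D-\log2 .$$
Reading the selected row solves Estimation with $m+1\le2m$ products, so (a) also applies. The two bounds together prove (c).

**Part (b).** We may assume that $\delta=1/10$. Take $D$ from Lemma 9 and $\nu=1/4$. Since $d$ is large, so is $D$, and (2) is at most $\delta/8$.

Let $\Omega_j$ be the set of permutations of $[D]$ with exactly $j$ fixed points and all other cycles of length $2$ or $3$. For a permutation $\pi$, define $H$ by
$$(Hx)_i=\tfrac12\big(x_{\pi(i)}+x_{\pi^{-1}(i)}\big).$$
Permutations in $\Omega_0$ give no instances, and those in $\Omega_1$ give yes instances. Write $\mathbb P_j$ for probability when $\pi$ is uniform in $\Omega_j$.

*Step 1: reduction to a colouring game.* In each round of the game, a player colours the points of $[D]$ and is shown every cycle of $\pi$ that is not monochromatic. The player then knows the colours of $\pi(i)$ and $\pi^{-1}(i)$ for every $i$. Indeed, either the cycle through $i$ has been shown, or all its points have the colour of $i$.

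One round of the game can simulate a round of $m_t$ noisy queries. For each query $u$, put $x=\sqrt{8D}\,u$. For each point $j$, draw $I_j$ and $I_j'$ independently from the distribution $\theta_{x_j}$ of Lemma 8. The colour of $j$ is the tuple of its $2m_t$ draws. After the round, the player independently samples, for each query,
$$y_i\sim\mu_{I_{\pi(i)}},\qquad y_i'\sim\mu_{I'_{\pi^{-1}(i)}} .$$
Each draw is used exactly once. Given $\pi$ and the past, the $y_i$ and $y_i'$ are therefore independent Gaussians of variance $1$, with means $x_{\pi(i)}$ and $x_{\pi^{-1}(i)}$. Hence
$$\frac{y+y'}{2\sqrt{8D}}\sim\mathcal N\Big(Hu,\ \frac{I}{16D}\Big),$$
which is the law of the noisy answer. We obtain a randomized player whose two error probabilities are at most $1/8$.

A *cell* is a nonempty class of points whose cycles have not been shown and which have received equal colours in all rounds so far. Fix the player's coins. A permutation produces a given transcript if and only if it contains the cycles shown and maps every cell to itself. This follows by induction on the rounds, since a cycle inside a cell has been monochromatic in every round.

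Under $\mathbb P_1$, let $k_t$ be the size of the cell containing the fixed point after round $t$. A cell of size one must be a fixed point, so a singleton cell exists exactly when $k_t=1$.

*Step 2: a successful player must isolate the fixed point.* Fix the coins. Consider a final transcript $\tau$ whose cells have sizes $n_1,n_2,\ldots$, all at least $2$. Let $Z_j(\tau)$ count the permutations in $\Omega_j$ that produce $\tau$. Then
$$Z_0=\prod_\alpha a_{n_\alpha}>0,\qquad Z_1=Z_0\sum_\alpha\rho(n_\alpha),\qquad 2Z_2\ge Z_0\sum_{\alpha\ne\alpha'}\rho(n_\alpha)\rho(n_{\alpha'}),$$
where the last sum is over ordered pairs. By the choice of $D$,
$$Z_1^2/Z_0\le2Z_2+\rho(D)Z_1 .$$
We also have
$$|\Omega_0|=a_D,\qquad|\Omega_1|=a_D\rho(D),\qquad2|\Omega_2|=a_D\rho(D)\rho(D-1)\le a_D\rho(D)^2 .$$
Each permutation produces only one transcript. Summing over the transcripts without singleton cells therefore gives
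$$\sum_\tau\frac{\mathbb P_1(\tau)^2}{\mathbb P_0(\tau)}\le\frac{|\Omega_0|}{|\Omega_1|^2}\big(2|\Omega_2|+\rho(D)|\Omega_1|\big)\le2 .$$
Apply the Cauchy–Schwarz inequality, and average over the coins using Jensen's inequality. This gives
$$\mathbb P_1(\text{answer yes},\ k_r>1)\le\sqrt{2\,\mathbb P_0(\text{answer yes})}\le\tfrac12 .$$
Since $\mathbb P_1(\text{answer yes})\ge7/8$, we conclude that
$$\mathbb P_1(k_r=1)\ge3/8.\tag{3}$$

*Step 3: the cell of the fixed point shrinks slowly.* Work under $\mathbb P_1$ and put $\Phi_t=\log(eD/k_t)$, so that $\Phi_0=1$ and $\Phi_t\ge1$. Let $\mathcal F_{t-1}$ record the play up to and including the choice of the queries for round $t$. Let it also record which cell contains the fixed point after round $t-1$.

By Step 1, given $\mathcal F_{t-1}$, the restriction of $\pi$ to that cell is uniform among the permutations with one fixed point and all other cycles of length $2$ or $3$. The new colours are conditionally independent of $\pi$.

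Let $f_\chi$ be the fraction of the cell that receives colour $\chi$, and let $f$ be this fraction for the colour of the fixed point. Extend the weights $\omega$ to tuples by taking products. The fixed point is uniform in its cell. Given the colours, Gibbs' inequality thus yields
$$\mathbb E\log\frac1f=\sum_\chi f_\chi\log\frac1{f_\chi}\le\sum_\chi f_\chi\log\frac1{\omega(\chi)} .$$
Every scaled query has $\|x\|_2^2=8D$. Averaging over the colours with Lemma 8, and using concavity of the logarithm, we get
$$\mathbb E\Big[\log\frac1f\ \Big|\ \mathcal F_{t-1}\Big]\le2m_t\Big(C+\log\Big(1+\frac{8D}{k_{t-1}}\Big)\Big)\le C'm_t\Phi_{t-1}.$$

Now apply Lemma 10 to the colour class of the fixed point within its cell. For $m_t\ge1$ it gives
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le(1+C''m_t)\Phi_{t-1},$$
and this also holds for an empty round. Thus $\Phi_t/\prod_{s\le t}(1+C''m_s)$ is a supermartingale. On every execution, the arithmetic–geometric mean inequality bounds the final product by $(1+C''m/r)^r$. Together with (3) and Lemma 9, this gives, for large $d$,
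$$\Big(1+\frac{C''m}{r}\Big)^r\ge\mathbb E\,\Phi_r\ge\frac38\log D\ge\frac1{10}\log d .$$

The left side is at most $e^{C''m}$, so $m\ge c\log\log d$. If $r\le\log\log d$, then $y=(\frac1{10}\log d)^{1/r}$ is at least $e^{1/2}$ for large $d$. Therefore
$$C''m/r\ge y-1\ge y/3\ge(\log d)^{1/r}/30 .\qquad∎$$

### B.6 Proof of Corollary 6

For the upper bound, note that $\|\bar B\|_{2\to\infty}\le\|B\|_2\le4$ and that every $b_i$ lies in $[1,4]$. A grid of mesh $1/400$ on $[1,4]$ contains a threshold $L$ with $N(L)=1$ and $M\ge L+1/400$. Run $\mathrm{Sieve}([d],L,1600,\lfloor T\rfloor)$ for every grid point, read one survivor from each run that has any, and return the longest row read. By Theorem 2, this succeeds with probability at least $0.99$ and uses $O(T)$ products.

For the lower bound, use the matrices from part (b) of Theorem 5. There $\|H\|_2\le1$, and $\|G\|_2\le4$ with probability tending to $1$. On this event $\|E\|_2\le2$, so we may take $\beta=100$. For typical $G$, the matrix $A/9$ has singular values in $[1,2]$, a unique longest row, and gap at least $0.43/81>1/200$. Its norm distinguishes the yes case from the no case, which requires $\Omega(\log\log d)$ products. ∎
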